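# EXACT MINIMAX ESTIMATION FOR FUNCTIONAL DATA BY WAVELET THRESHOLDING AND AGGREGATION

Claude

*Autonomous unpublished manuscript*

Abstract:

- We study density and regression estimation for functional data over intersections of Besov and weak Besov balls. For bounded densities, we construct a fully adaptive estimator whose risk bound holds in every orthonormal basis and has the best possible asymptotic constant. Without boundedness, the optimal rate is polynomially slower, and the same estimator attains it. In regression, the exact asymptotic constant is attained without knowledge of the design density.

Key-Words:

- *functional data; density estimation; nonparametric regression; weak Besov spaces; exact minimax constant; aggregation.*

AMS Subject Classification:

- 62G07, 62G08, 62C20.

## 1. INTRODUCTION

When the observations are curves, there is no canonical reference measure and no canonical basis. It is therefore useful to have estimators whose guarantees depend as little as possible on either choice. Working with the wavelet bases of Goh [11] on a Hilbert space $H$, Chesneau, Kachour and Maillot [5] showed that the hard thresholding rule of [10] estimates a density $f\in\mathcal B^{\theta/2}_\infty(H)\cap\mathcal W^{2(1-\theta)}(H)$ with risk $O((\ln n/n)^\theta)$. Their theorem needs a known bound $C_f$ on $f$ and a sup-norm condition on the basis. In regression with a known design density, they obtained $O(((\ln n)^2/n)^\theta)$. They left open the lower bounds, the need for the logarithm, and the case of an unknown design. Extensions to ergodic data are given in [9].

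Much is known up to multiplicative constants. For wavelets on the real line, the data-driven thresholds of [14] and [15] require no bound on $f$. Moreover, [14] allows a smaller Besov index, identifies maxisets involving variance-weighted weak Besov spaces, and shows that a logarithmic loss is unavoidable there. Birgé [3] gives model selection bounds for arbitrary models and an unknown sup-norm, and shows that this norm affects the $\mathbb L_2$ risk. Model selection with random design is treated in [2]. A boundary case of our classes ($\gamma=0$ below) was recently studied in [23].

Exact constants for sparse classes are known in Gaussian models. We refer to [12] and [1] for weak $\ell_r$ balls of normal means, to [17] for a minimax Bayes study of weak Besov balls, and to [19] for independent Gaussian covariates. These results do not apply to our problem. In a general basis the empirical coefficients are dependent and may have only two moments, and the number of relevant coefficients can be any power of $n$.

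We determine the exact asymptotic risk. On a ball of the space considered in [5], with weak Besov radius $L$, our density estimator satisfies

$$E\|\hat f-f\|^2\le(1+o(1))\,\frac{L^{2(1-\theta)}}{\theta}\left(\frac{2\theta C_f\ln n}{n}\right)^{\theta}.$$

It does not use $C_f$, the basis is arbitrary, and no estimator has a smaller constant in the Haar case of Goh's construction. The result extends, again with an optimal constant, to every Besov index $s>0$. If $f$ is not assumed bounded, the optimal rate on the same balls becomes $n^{-2\theta/((1+\theta)(2-\theta))}$. In regression, the displayed bound holds with $C_f$ replaced by the noise variance divided by the lower bound of the design density, which may be unknown and have no smoothness. To our knowledge, these three results are new, even for $H=\mathbb L_2([0,1])$.

Section 2 introduces the bases and the function classes. Sections 3 and 4 treat the density model and the regression model. All proofs are in Section 5.

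## 2. WAVELET BASES ON $H$ AND DECOMPOSITION SPACES

### 2.1. Wavelet bases on $H$

Let $\nu$ be a $\sigma$-finite measure on a space $S$, and let $H$ be a closed subspace of the real space $\mathbb L_2(\nu)$ with an orthonormal basis $(\psi_i)_{i\ge1}$. For $f\in H$, put $\beta_i=\langle f,\psi_i\rangle$ and $f_N=\sum_{i\le N}\beta_i\psi_i$. A basis of [11] is enumerated level by level. Its $k$-th level spans the same space as a block $(e_j)_{j\in\mathcal J_k}$ of an initial orthonormal basis.

Our main theorem makes no assumption on the basis. Theorems 3.3 and 4.1 use the following one: there is $K>0$ such that

$$\sup_{x\in S}\sum_{i\le N}\psi_i^2(x)\le KN,\qquad N\ge1. \tag{2.1}$$

Two orthonormal bases of a finite-dimensional space have the same sum of squares. Hence (2.1) follows from [5, (2.3)] when $|\mathcal J_k|\asymp2^k$ and the initial scaling functions are bounded.

Two examples serve for the lower bounds. Let $\nu$ be a probability under which $\zeta_1,\zeta_2,\dots:S\to\{-1,1\}$ are independent uniform signs. For the Wiener measure, one may take the signs of the Karhunen–Loève coordinates. A *cell of generation $j$* is a set obtained by fixing $\zeta_1,\dots,\zeta_j$. Given integers $0\le j_k\le k$, let $\psi_1=1$ and let level $k\ge0$, indexed by $2^k<i\le2^{k+1}$, consist of the functions

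$$2^{j_k/2}\,\mathbb I_D\,\zeta_{k+1}\prod_{l\in A}\zeta_l,\qquad D\text{ a cell of generation }j_k,\quad A\subset\{j_k+1,\dots,k\}.$$

They are orthonormal and satisfy (2.1) with $K=2$. We take $H$ to be their closed span.

- The choice $j_k=k$ gives the *Haar basis*. It is Goh's basis when the $e_j$ are the finite products of the $\zeta_l$, with one node in $D\cap\{\zeta_{k+1}=1\}$ for each cell $D$ of generation $k$.
- The choice $j_k=\lfloor\sqrt k\rfloor$ gives a wavelet packet basis, which we call the *localized Walsh basis*.

### 2.2. Decomposition spaces

Let $s,R,L>0$, $\theta\in(0,1)$ and $r=2(1-\theta)$. We denote by $\mathcal F=\mathcal F(s,\theta,R,L)$ the set of $f\in H$ such that

$$\sum_{i\ge N}\beta_i^2\le R^2N^{-2s}\quad(N\ge1),\qquad \#\{i:|\beta_i|>\lambda\}\le(L/\lambda)^r\quad(\lambda>0). \tag{2.2}$$

If $|\mathcal J_k|\asymp2^k$, these sets are balls of the space $\mathcal B^s_\infty(H)\cap\mathcal W^r(H)$ of [5]. More generally, if the number of functions up to level $k$ is $O(|\mathcal J_k|^b)$, each element of that space belongs to some $\mathcal F(s/b,\theta,R,L)$.

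For $f\in\mathcal F$ and $t>0$, we have

$$\sum_i\min(\beta_i^2,t^2)\le\int_0^t2\lambda(L/\lambda)^r\,d\lambda=\frac{L^r}{\theta}t^{2\theta}. \tag{2.3}$$

Our results are expressed through

$$\gamma=\frac{\theta}{2s}+\theta-1,\qquad \rho_n(v)=\frac{L^r}{\theta}\left(\frac{2\gamma v\ln n}{n}\right)^\theta\quad(\gamma>0).$$

The case studied in [5] is $s=\theta/2$, for which $\gamma=\theta$.

## 3. DENSITY ESTIMATION FOR FUNCTIONAL DATA

### 3.1. Problem statement

The observations $X_1,\dots,X_n$ are i.i.d. with density $f\in H$ with respect to $\nu$. Let $\mathcal D$ be the set of probability densities in $\mathcal F$, and let $\mathcal D(C_f)=\{f\in\mathcal D:f\le C_f\}$. None of $s,\theta,R,L,C_f$ is known.

### 3.2. Estimator

For $n\ge16$, put $\ell=\ln\ln n$, $n_0=\lfloor n/(8\ell)\rfloor$ and $n_1=n-4n_0$, so that $n_1\sim n$. Split the data into a subsample $\mathcal S_1$ of size $n_1$ and four subsamples $\mathcal S_2,\dots,\mathcal S_5$ of size $n_0$. Write $\mathbb M_j(u)$ for the average of a function $u$ over $\mathcal S_j$. We use the grids

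$$\mathcal G=\{e^{j/\ln n}:j\in\mathbb Z,\ |j|\le(\ln n)^2\},\qquad \mathcal N=\{2^k:k\ge0,\ 2^k\le n^\ell\}.$$

Define

$$\varphi(z)=\ln\left(1+z+\frac{z^2}{3}\right),\qquad T_i(\alpha)=\max_{\pm}\frac1\alpha\mathbb M_1\big(\varphi(\pm\alpha\psi_i)\big).$$

For $N\in\mathcal N$, $\alpha,\tau\in\mathcal G$ and $t\in\mathcal G\cup\{0\}$, consider the *candidates*

$$\hat f_{N,\alpha,\tau}=\sum_{i\le N}\mathbb M_2(\psi_i)\,\mathbb I_{\{T_i(\alpha)\ge\tau\}}\psi_i,\qquad \tilde f_{N,t}=\sum_{i\le N}\mathbb M_1(\psi_i)\,\mathbb I_{\{|\mathbb M_1(\psi_i)|>t\}}\psi_i.$$

Their linear span $V$ has dimension $O((\ln n)^6)$. Let $(u_l)$ be its Gram–Schmidt orthonormal basis. The estimator is

$$\hat f=\sum_l\operatorname{median}\big(\mathbb M_3(u_l),\mathbb M_4(u_l),\mathbb M_5(u_l)\big)\,u_l. \tag{3.1}$$

The statistic $T_i$ follows Catoni's idea [4] of a logarithmic influence function, but the coefficient $1/3$ comes from an inequality of Delyon [8]. With this choice, the corrections needed for false selections and for missed coefficients are $1/3$ and $1/6$. Their sum is the Gaussian value $1/2$, which is why two moments suffice for the exact constant. The last step is the linear aggregation of Rigollet and Tsybakov [16], with means replaced by medians of means [13]. Aggregation of thresholded estimators was proposed in [6].

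### 3.3. Results

Theorem 3.1 is our main result.

**Theorem 3.1.** *Let $(\psi_i)$ be any orthonormal basis of $H$, and let $\hat f$ be given by (3.1). For all $s,R,L,C_f>0$ and $\theta\in(0,1)$, the following hold.*

**(i)** *If $\gamma>0$, then*

$$\sup_{f\in\mathcal D(C_f)}E\|\hat f-f\|^2\le(1+o(1))\,\rho_n(C_f).$$

**(ii)** *If $\gamma\le0$, this supremum is $O(n^{-2s/(2s+1)})$, hence $O(n^{-\theta})$.*

Part (ii) is the classical rate of projection estimators and is included to cover all parameters. The next theorem shows that neither the logarithm nor the constant in (i) can be improved. Infima are taken over all estimators $f^*$, including those that know the class.

**Theorem 3.2.** *Let $\gamma>0$ and $C_f>1$. Consider either the localized Walsh basis, or the Haar basis with $s\ge\theta/2$. If $R$ and $L$ are large enough, then*

$$\inf_{f^*}\sup_{f\in\mathcal D(C_f)}E\|f^*-f\|^2=(1+o(1))\,\rho_n(C_f).$$

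*For the Haar basis with $\theta/2\le s<1/2$, it suffices that $R,L>1$.*

In both bases $\beta_1=1$, so $\mathcal D$ is empty unless $R,L\ge1$.

The Haar case with $s<\theta/2$ also follows. There $f\le C_f$ gives $\beta_i^2\le2C_f^2/i$, so by (2.3) the first condition in (2.2) holds with index $\theta/2$ and another radius. The minimax risk is thus given by the same formula with $\gamma$ replaced by $\theta$.

We now remove the boundedness of $f$. Under (2.1) it is automatic for $s>1/2$, whereas the index $\theta/2$ of [5] is always below $1/2$.

**Theorem 3.3.** *Suppose that (2.1) holds, $\gamma>0$ and $s<1/2$. Put*

$$\vartheta=\frac{\theta}{1+\gamma(1/2-s)}.$$

*Then the estimator (3.1) satisfies $\sup_{f\in\mathcal D}E\|\hat f-f\|^2=O(n^{-\vartheta})$. For the Haar basis and $R,L>1$,*

$$\inf_{f^*}\sup_{f\in\mathcal D}E\|f^*-f\|^2\asymp n^{-\vartheta}.$$

For $s=\theta/2$ we get $\vartheta=2\theta/((1+\theta)(2-\theta))<\theta$. So the bound on $f$ need not be known, but its absence costs a power of $n$.

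## 4. REGRESSION ESTIMATION FOR FUNCTIONAL DATA

### 4.1. Problem statement

We observe $n$ independent copies of $(X,Y)$, where

$$Y=f(X)+\sigma\epsilon,$$

$f\in H$, $\sigma>0$, and $\epsilon$ is standard Gaussian and independent of $X$. The variable $X$ has a density $g$ with respect to $\nu$ such that

$$0<c_g\le g\le C_g<\infty. \tag{4.1}$$

This forces $\nu$ to be finite, and we take it to be a probability. None of $g,c_g,C_g,\sigma$ is known, and $f$ may be unbounded.

### 4.2. Estimator

For a subsample $\mathcal S$ of size $n'$ and a dimension $N$, put $\Psi=(\psi_1,\dots,\psi_N)^\top$ and $\hat G=\frac1{n'}\sum_{j\in\mathcal S}\Psi(X_j)\Psi(X_j)^\top$. For $c>0$, let $\hat G_c^-$ be obtained from $\hat G$ by inverting the eigenvalues that are at least $c$ and replacing the others by zero. For $b\in\mathbb R^N$, define

$$Z(\mathcal S,N,b,c)=b+\hat G_c^-\frac1{n'}\sum_{j\in\mathcal S}\Psi(X_j)\big(Y_j-\Psi(X_j)^\top b\big).$$

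This is a one-step correction of $b$, in the spirit of [22]. Let $\mathcal T_{N,t}z$ be the vector with coordinates $z_i\mathbb I_{\{i\le N,\ |z_i|>t\}}$. We keep the subsamples and grids of Subsection 3.2 and set

$$c_0=\frac1{1+\ln\ell},\quad t_0=\ell\sqrt{\frac{\ln n}{n}},\quad N_0=\left\lceil\frac{n}{\ell^2\ln n}\right\rceil,\quad N_1=\left\lceil\frac{n\ell}{\ln n}\right\rceil.$$

1. Compute the pilot $\hat b=\mathcal T_{N_0,t_0}Z(\mathcal S_2,N_0,0,c_0)$ and extend it by zeros to $\mathbb R^{N_1}$.
2. Let $V$ be the span of the vectors $\mathcal T_{N,t}Z(\mathcal S_1,N_1,\hat b,c)$, for $N\in\mathcal N$ and $t,c\in\mathcal G$.
3. Let $\hat\beta$ be the orthogonal projection of $Z(\mathcal S_3,N_1,\hat b,c_0)$ on $V$, and put $\hat f=\sum_{i\le N_1}\hat\beta_i\psi_i$.

### 4.3. Results

**Theorem 4.1.** *Suppose that (2.1) holds, $s\ge\theta/2$ and $\gamma>0$. Then, uniformly over the densities $g$ satisfying (4.1),*

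$$\sup_{f\in\mathcal F}E\|\hat f-f\|^2\le(1+o(1))\,\rho_n(\sigma^2/c_g).$$

*Conversely, suppose that $c_g=1$, or that the basis is the Haar basis and $c_g<1<C_g$. Then there is a fixed $g$ satisfying (4.1) for which, even if $g$ and $\sigma$ are known,*

$$\inf_{f^*}\sup_{f\in\mathcal F}E\|f^*-f\|^2=(1+o(1))\,\rho_n(\sigma^2/c_g).$$

In [5], $g$ is known but need not be bounded above. The upper bound extends to that setting. Keep each observation with probability $c_g/g(X_j)$. The retained data have design density $1$, and there are at least $\lfloor nc_g-n^{2/3}\rfloor$ of them except with probability at most $e^{-2n^{1/3}}$. Apply the estimator to that many observations, and return $0$ if there are too few. Thus one of the two logarithms in [5, Theorem 4.1] can be removed, and the other cannot.

## CONCLUSION AND PERSPECTIVES

For the classes of [5], we have obtained exact lower bounds, shown that the factor $(\ln n)^\theta$ is necessary, and shown that an unknown design satisfying (4.1) does not increase the worst-case risk to first order. The results are asymptotic, and our remainders decrease slowly. The estimator (3.1) examines up to $n^\ell$ coefficients in order to adapt to arbitrarily small $s$; the proofs show that $2n$ suffice when $s\ge\theta/2$. We have not determined

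- the exact constant in Theorem 3.3, or the rate for unbounded densities at $s=1/2$,
- the exact density constant for each individual basis, which can be smaller than in Theorem 3.1,
- the exact regression constant when $s<\theta/2$.

## 5. PROOFS

Throughout, $n$ is large and $|\cdot|$ is the Euclidean norm. Constants $C$ and remainders $o(\cdot)$ may depend on the fixed parameters, but they are uniform over $f$ and $g$ in the classes considered. Every number in $[1/n,n]$ is within a factor $e^{1/\ln n}$ of a point of $\mathcal G$. We put $\varrho_n=(\ln n/n)^\theta$.

**Proof of Theorem 3.1:** We first bound the cost of aggregation.

**Proposition 5.1.** *Let $f\in H$ be a density with $\|f\|_p\le B$ for some $p\in(2,\infty]$. For each candidate $\bar f$ with deterministic indices,*

$$E\|\hat f-f\|^2\le E\|\bar f-f\|^2+C(\ln n)^7n^{-(p-2)/(p-1)},$$

*where $C$ depends only on $p$ and $B$, and $(p-2)/(p-1)=1$ for $p=\infty$.*

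*Proof.* Put $q=2(1-1/p)\in(1,2]$. For a fixed $u$ with $\|u\|=1$, the Hölder inequality gives $E|u(X_1)|^q\le B$. By Lemma A.1(a), for $j=3,4,5$,

$$P\big(|\mathbb M_j(u)-\langle f,u\rangle|>x\big)\le(A/x)^q,\qquad A^q=8Bn_0^{1-q}.$$

If the median deviates by more than $x$, so do two of the three means. This has probability at most $3(A/x)^{2q}$. As $2q>2$, the mean squared error of the median is at most $CA^2\le C\ell n^{-(p-2)/(p-1)}$.

Now condition on $\mathcal S_1$ and $\mathcal S_2$. The loss $\|\hat f-f\|^2$ equals $\operatorname{dist}(f,V)^2$, which is at most $\|\bar f-f\|^2$, plus $\dim V$ such squared errors. $\square$

We use Proposition 5.1 with $p=\infty$. Its remainder is negligible, so it suffices to find one good candidate. Put $v=C_f$, so that $E\psi_i^2(X_1)\le v$ for all $i$.

**(i)** Fix $\delta\in(0,1/4)$ and define

$$t^2=\frac{2\gamma v\ln n}{(1-4\delta)n}.$$

Choose $\alpha,\tau\in\mathcal G$ and $N\in\mathcal N$ such that

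$$\alpha\sim t/v,\qquad \tau\sim5t/6,\qquad n^{\theta/(2s)}\le N<2n^{\theta/(2s)}.$$

Write $T_i=T_i(\alpha)$. Since $\mathcal S_1$ and $\mathcal S_2$ are independent,

$$E\|\hat f_{N,\alpha,\tau}-f\|^2\le R^2n^{-\theta}+\sum_{i\le N}\beta_i^2P(T_i<\tau)+\frac v{n_0}\sum_{i\le N}P(T_i\ge\tau). \tag{5.1}$$

*Missed coefficients.* For $\beta_i\ne0$, let $U_i=\alpha^{-1}\mathbb M_1(\varphi(\operatorname{sign}(\beta_i)\alpha\psi_i))$. By Lemma A.2,

$$EU_i\ge|\beta_i|-\alpha v/6,\qquad \operatorname{Var}(U_i)\le4v/n_1.$$

On $\{T_i<\tau\}$ we have $U_i<\tau$, hence $|\beta_i|\le\tau+\alpha v/6+|U_i-EU_i|$. The Minkowski inequality yields

$$\beta_i^2P(T_i<\tau)\le\min(\beta_i^2,\bar t^{\,2}),\qquad \bar t=\tau+\frac{\alpha v}6+2\sqrt{\frac v{n_1}}\sim t.$$

By (2.3), the first sum in (5.1) is at most $(1+o(1))(1-4\delta)^{-\theta}\rho_n(v)$.

*Selected coefficients.* We have $Ee^{\varphi(\pm\alpha\psi_i(X_1))}\le1+\alpha|\beta_i|+\alpha^2v/3$. If $|\beta_i|\le\delta t$, the Markov inequality gives

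$$P(T_i\ge\tau)\le2\exp\big(-n_1\alpha(\tau-\delta t-\alpha v/3)\big)\le2n^{-\gamma},$$

because

$$n_1\alpha(\tau-\delta t-\alpha v/3)\sim\frac{nt^2}{v}\left(\frac12-\delta\right)=\frac{1-2\delta}{1-4\delta}\,\gamma\ln n.$$

There are at most $(L/(\delta t))^r\le Cn^{1-\theta}$ other indices, and $Nn^{-\gamma}\le2n^{1-\theta}$. So the last term of (5.1) is at most $C\ell n^{-\theta}=o(\varrho_n)$.

The first term of (5.1) is also $o(\varrho_n)$. Since $\hat f$ does not depend on $\delta$, we conclude by letting $n\to\infty$ and then $\delta\to0$.

**(ii)** The risk of $\tilde f_{N,0}$ is at most $R^2N^{-2s}+vN/n_1$. Take $N\asymp n^{1/(2s+1)}$, and note that $\gamma\le0$ is equivalent to $\theta\le2s/(2s+1)$. $\square$

**Proof of Theorem 3.2:** Only the lower bound remains. We use a discretized truncated Pareto prior, the least favorable shape for Gaussian weak $\ell_r$ balls [12], and compare hypotheses that differ in one coefficient.

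*Step 1: a base density.* Fix a cell $D$ of generation $j$ with $C_f2^{-j}\le1$. For $v\in(1,C_f)$, put

$$f^0=1+h(\mathbb I_D-2^{-j}),\qquad h=\frac{v-1}{1-2^{-j}}.$$

This density equals $v$ on $D$, is at most $1$ elsewhere, and lies in the span of $\psi_1,\dots,\psi_{2^j}$. If $R,L$ are large enough, independently of $v$, it satisfies (2.2) with some radii $R'<R$ and $L'<L$.

In the Haar basis, $h(\mathbb I_D-2^{-j})$ has one nonzero coefficient at each level $k<j$, of modulus $h2^{k/2-j}$, and no others. Its coefficients therefore satisfy

$$\sup_NN^{2s}\sum_{i\ge N}\beta_i^2\le h^22^{-j(1-2s)},\qquad \sum_i|\beta_i|^r\le C(h2^{-j/2})^r. \tag{5.2}$$

For $s<1/2$, both bounds tend to $0$ as $j\to\infty$, so any $R,L>1$ are admissible.

*Step 2: the prior.* Fix $0<\delta<\min(1,\gamma/3)$, $0<L_1<L$ and an integer $Q\ge1$. Define $k$ and $t$ by

$$2^k\le n^{\theta/(2s)-\delta}<2^{k+1},\qquad t^2=2(\gamma-3\delta)v\frac{\ln n}{n}.$$

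Let $I$ index the functions of level $k$ supported in $D$, so that $|I|\asymp2^k$. Let $(\omega_i)_{i\in I}$ be i.i.d. and symmetric, with $|\omega_i|\in\{0,t/Q,\dots,t\}$ and

$$P(|\omega_i|\ge tq/Q)=\frac1{|I|}\left(\frac{L_1Q}{tq}\right)^r,\qquad q=1,\dots,Q.$$

This is possible because $\pi_n=P(\omega_i\ne0)\le Cn^{-\gamma+\delta}$. Put $f_\omega=f^0+\sum_{i\in I}\omega_i\psi_i$, and let $\omega^i$ be $\omega$ with its $i$-th coordinate set to zero.

The counts $B_q=\#\{i:|\omega_i|\ge tq/Q\}$ are binomial, with means at least a positive power of $n$. Hence the event

$$\Omega_n=\{|B_q/EB_q-1|\le1/\ln n\text{ for all }q\}$$

has probability tending to one. On $\Omega_n$,

$$|\omega|^2=\frac{t^2}{Q^2}\sum_q(2q-1)B_q=(1+o(1))A_QL_1^rt^{2\theta},\qquad A_Q=\int_0^12x\left(\frac{\lceil Qx\rceil}{Q}\right)^{-r}dx. \tag{5.3}$$

By dominated convergence, $A_Q\to1/\theta$ as $Q\to\infty$.

For $\omega\in\Omega_n$, the functions $f_\omega$ and $f_{\omega^i}$ belong to $\mathcal F$. The first condition in (2.2) holds because $2^{2s(k+1)}|\omega|^2\to0$. For the second, only $f^0$ contributes when $\lambda\ge t$. When $\lambda<t$, the count is at most $C+(1+o(1))(L_1/\lambda)^r\le(L/\lambda)^r$, since $t\to0$.

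*Step 3: boundedness.* For the Haar basis, $s\ge\theta/2$ gives $\|f_\omega-f^0\|_\infty\le t2^{k/2}\to0$.

For the localized Walsh basis, condition on the $|\omega_i|$, with $\omega\in\Omega_n$. On each of the $2^{k+1}$ cells of generation $k+1$, the function $f_\omega-f^0$ is constant. Its value is a Rademacher sum with variance at most $2^{j_k}|\omega|^2=n^{-\theta+o(1)}$. By the Hoeffding inequality and a union bound, $\|f_\omega-f^0\|_\infty\le n^{-\theta/4}$ with probability tending to one. We add this condition to $\Omega_n$.

In both cases $t\|\psi_i\|_\infty\to0$ and $\int\psi_i\,d\nu=0$ for $i\in I$. So, uniformly over $\omega\in\Omega_n$, the functions $f_\omega$ and $f_{\omega^i}$ equal $v+o(1)$ on $D$, equal $f^0$ elsewhere, and belong to $\mathcal D(C_f)$.

*Step 4: likelihood ratios.* Let $P_\omega$ be the law of the sample under $f_\omega$, and let $\Lambda_i=dP_\omega/dP_{\omega^i}$. Put $w=\omega_i\psi_i/f_{\omega^i}$ on $D$ and $w=0$ elsewhere. Since $\|w\|_\infty\to0$ and $\int wf_{\omega^i}\,d\nu=0$,

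$$E_\omega\ln\Lambda_i=n\int\big((1+w)\ln(1+w)-w\big)f_{\omega^i}\,d\nu=(1+o(1))\frac{n\omega_i^2}{2v}.$$

Also $\operatorname{Var}_\omega(\ln\Lambda_i)\le Cn\omega_i^2$. Thus, uniformly over $\omega\in\Omega_n$ and $i\in I$,

$$E_\omega\ln\Lambda_i\le(1+o(1))(\gamma-3\delta)\ln n,\qquad \operatorname{Var}_\omega(\ln\Lambda_i)\le C\ln n. \tag{5.4}$$

*Step 5: conclusion.* Put $M=n^{\gamma-2\delta}$. By (5.4) and the Chebyshev inequality, $P_\omega(\Lambda_i>M)=o(1)$ uniformly. Let $f^*$ be an estimator with finite maximal risk $\mathcal R$, and put $\beta_i^*=\langle f^*,\psi_i\rangle$. For $\omega\in\Omega_n$ and $\omega_i\ne0$,

$$P_\omega(|\beta_i^*|>\delta|\omega_i|)\le o(1)+\frac{M}{\delta^2\omega_i^2}E_{\omega^i}(\beta_i^*)^2.$$

Outside this event, $(\beta_i^*-\omega_i)^2\ge(1-\delta)^2\omega_i^2$. Summing over $i$ gives

$$\frac{\mathcal R}{(1-\delta)^2}\ge(1-o(1))|\omega|^2-\frac M{\delta^2}\sum_{i:\omega_i\ne0}E_{\omega^i}(\beta_i^*)^2. \tag{5.5}$$

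Integrate (5.5) over $\Omega_n$ with respect to the prior. Since $\omega_i$ is independent of $\omega^i$, the integral of the last sum is at most

$$\frac{\pi_n}{1-\pi_n}\,E\Big[\mathbb I_{\{f_\omega\in\mathcal D(C_f)\}}\sum_{i:\omega_i=0}E_\omega(\beta_i^*)^2\Big]\le\frac{\pi_n}{1-\pi_n}\mathcal R.$$

As $M\pi_n\to0$, (5.3) yields $\mathcal R\ge(1-o(1))(1-\delta)^2A_QL_1^rt^{2\theta}$. Divide by $\rho_n(C_f)$ and let $n\to\infty$. Finally let $Q\to\infty$, $L_1\to L$, $\delta\to0$ and $v\to C_f$. $\square$

**Proof of Theorem 3.3:** Put $a=1/2-s$. Choose $t\in\mathcal G$ and $N\in\mathcal N$ with $t\sim n^{-1/(2+2\gamma a)}$ and $N\asymp t^{-\theta/s}$, and let $m=t^{-r}$. Then $N/m\asymp t^{-2\gamma}$, and

$$mt^2\asymp N^{-2s}\asymp n^{-\vartheta},\qquad (N/m)^a\asymp nt^2,\qquad \frac N{(nt)^2}\asymp m^{-2s}. \tag{5.6}$$

*Cost of aggregation.* By (2.1), (2.2) and the Cauchy–Schwarz inequality,

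$$\sum_{2^k\le i<2^{k+1}}|\beta_i\psi_i(x)|\le C2^{ka}. \tag{5.7}$$

The corresponding block of $f$ has $\mathbb L_2$ norm at most $R2^{-ks}$, hence $\mathbb L_p$ norm at most $C2^{k(a-1/p)}$. So $\mathcal D$ is bounded in $\mathbb L_p$ for $2<p<1/a$. As $p\uparrow1/a$, the exponent $(p-2)/(p-1)$ tends to $4s/(1+2s)$. Moreover,

$$\frac1\vartheta=\frac{1-a}{\theta}+a+\frac a{2s}>1+\frac a{2s}=\frac{1+2s}{4s}.$$

For a suitable $p$, the remainder in Proposition 5.1 is therefore $o(n^{-\vartheta})$. It suffices to bound the risk of $\tilde f_{N,t}$.

*Ordered variances.* Let $v_i=\int\psi_i^2f\,d\nu$, and let $v_{(1)}\ge\dots\ge v_{(N)}$ be the rearrangement of $v_1,\dots,v_N$. For $A\subset\{1,\dots,N\}$ of size $j$, the function $F=\sum_{i\in A}\psi_i^2$ satisfies $\int F\,d\nu=j$ and $\|F\|^2\le KNj$. With $J=\lceil N/j\rceil$, (5.7) gives $\|f_J\|_\infty\le CJ^a$. Hence

$$\sum_{i\in A}v_i\le j\|f_J\|_\infty+\|F\|\,\|f-f_J\|\le Cj(N/j)^a.$$

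Together with (5.6), this shows that

$$v_{(j)}/n\le Ct^2(m/j)^a. \tag{5.8}$$

*Upper bound.* Put $\xi_i=\mathbb M_1(\psi_i)-\beta_i$. The squared error of the $i$-th thresholded coefficient is at most $\frac94\min(\beta_i^2,t^2)$ if $|\xi_i|\le t/2$, and at most $9\xi_i^2$ otherwise. By (2.3) and (5.6),

$$E\|\tilde f_{N,t}-f\|^2\le Cmt^2+9\sum_{i\le N}E\big(\xi_i^2\mathbb I_{\{|\xi_i|>t/2\}}\big).$$

By (5.8), the indices of rank $j\le m$ contribute at most $\sum_{j\le m}v_{(j)}/n_1\le Cmt^2$ to the sum. For an index of rank $j>m$ and any $q>2$, Lemma A.1(b) and $\|\psi_i\|_\infty^2\le KN$ give

$$\begin{aligned}E\big(\xi_i^2\mathbb I_{\{|\xi_i|>t/2\}}\big)&\le Ct^{2-q}\left(\Big(\frac{v_{(j)}}n\Big)^{q/2}+\frac{v_{(j)}N^{q/2-1}}{n^{q-1}}\right)\\&\le Ct^2\left((m/j)^{aq/2}+m^{-s(q-2)}\right).\end{aligned}$$

Fix $q$ so large that $aq>2$ and $Nm^{-s(q-2)}\le C$. These indices then also contribute at most $Cmt^2$, which proves the upper bound.

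*Lower bound.* Write $N=2^k$ and take a cell $D$ of generation $j$ with $2^j\asymp N/m$. Let $I$ index the Haar functions of level $k$ supported in $D$, so that $|I|\asymp m$. For a small fixed $\delta>0$, put $h=\delta2^{ja}\asymp\delta nt^2$ and

$$f_\omega=1+h(\mathbb I_D-2^{-j})+\delta t\sum_{i\in I}\omega_i\psi_i,\qquad\omega\in\{-1,1\}^I.$$

Here the constants do not depend on $\delta$. We have $h2^{-j}\to0$, and $\delta t\sqrt N/h\to0$ by (5.6). So $f_\omega$ is a density with $f_\omega\ge h/2$ on $D$. Its three terms involve disjoint sets of coefficients. By (5.2) and (5.6), it satisfies (2.2) as soon as $R^2\ge1+C\delta^2$ and $L^r\ge1+C\delta^r$. Thus $f_\omega\in\mathcal D$ for small $\delta$.

If $\omega$ and $\omega'$ differ in one coordinate $i$, the $\chi^2$ divergence between the two densities is at most $8\delta^2t^2/h\le C\delta/n$. For small $\delta$, the laws of the samples are then at total variation distance at most $1/2$, and so

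$$E_\omega(\beta_i^*-\delta t\omega_i)^2+E_{\omega'}(\beta_i^*-\delta t\omega_i')^2\ge\delta^2t^2.$$

Sum over $i$ and average over $\omega$, as in Assouad's lemma. The maximal risk is at least $|I|\delta^2t^2/2$, which is of order $n^{-\vartheta}$. $\square$

**Proof of Theorem 4.1:** The dimension $N_1$ exceeds the order $n/\ln n$ up to which the empirical Gram matrix is guaranteed to be well conditioned (see [7]). The first bound on $\kappa$ below shows that its small eigenspaces nevertheless carry little of any fixed vector.

**Proposition 5.2.** *Let $f\in\mathcal F$, $0<c<c_g$, $\beta=(\beta_i)_{i\le N}$, and let $b\in\mathbb R^N$ be deterministic. Then $Z(\mathcal S,N,b,c)=\beta+d+\xi$, where $d$ is a function of the design and, given the design, $\xi$ is centered Gaussian with covariance at most $\sigma^2(cn')^{-1}\mathrm{Id}$. Moreover,*

$$E|d|^2\le\kappa|b-\beta|^2+\frac{C_g}cR^2N^{-2s},$$

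*where*

$$\kappa=\min\left\{\frac{KC_gN}{n'(c_g-c)^2},\ N\exp\left(-\frac{n'(c_g-c)^2}{2c_gKN}\right)\right\}.$$

*Proof.* Let $\Pi$ be the spectral projector of $\hat G$ on the eigenvalues below $c$. Since $\hat G_c^-\hat G=\mathrm{Id}-\Pi$, the decomposition holds with $d=\Pi(b-\beta)+e$ and

$$e=\hat G_c^-\frac1{n'}\sum_j\Psi(X_j)(f-f_N)(X_j),\qquad \xi=\hat G_c^-\frac\sigma{n'}\sum_j\Psi(X_j)\epsilon_j.$$

The matrix $\hat G_c^-\hat G\hat G_c^-=\hat G_c^-$ has norm at most $1/c$. This gives the covariance bound and

$$|e|^2\le\frac1{cn'}\sum_j(f-f_N)^2(X_j).$$

As $e$ is orthogonal to the range of $\Pi$, it remains to show that $\Delta^2\le\kappa$, where $\Delta=\sup_{|u|\le1}(E|\Pi u|^2)^{1/2}$ and $u$ is deterministic.

The matrix $G=E\hat G$ has eigenvalues at least $c_g$. By (2.1), $E|(G-\hat G)w|^2\le KC_gN|w|^2/n'$ for each fixed $w$. We also have

$$\Pi u=\Pi(G-\hat G)G^{-1}u+\hat G\Pi G^{-1}u,\qquad |\hat G\Pi w|\le c|\Pi w|.$$

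Hence $c_g\Delta\le(KC_gN/n')^{1/2}+c\Delta$, which is the first bound. The second follows from $\Delta^2\le P(\lambda_{\min}(\hat G)<c)$ and Lemma A.3, with $B=KN/n'$ and $\eta=1-c/c_g$. $\square$

**Proposition 5.3.** *Let $f\in\mathcal F$ and $z=\beta+d+\xi\in\mathbb R^N$. Suppose that, conditionally on a $\sigma$-field for which $d$ is measurable, each $\xi_i$ is centered Gaussian with variance at most $w^2$. If $0<w\le t$ and $\delta\in(0,1)$, then*

$$\big(E|\mathcal T_{N,t}z-\beta|^2\big)^{1/2}\le\left(1+\frac{2w}{\delta t}\right)\left(\sqrt{\frac{L^rt^{2\theta}}\theta}+2\sqrt{E|d|^2}\right)+\sqrt{6Nt^2e^{-(1-\delta)^2t^2/(2w^2)}}.$$

*Proof.* Argue conditionally and put $\mu=\beta+d$. The squared error for $\mu_i$ is $\mu_i^2\mathbb I_{\{|z_i|\le t\}}+\xi_i^2\mathbb I_{\{|z_i|>t\}}$. The first term has mean at most $\min(\mu_i^2,(t+w)^2)$.

If $|\mu_i|>\delta t$, the second term has mean at most $w^2\le(w/(\delta t))^2\min(\mu_i^2,t^2)$. Otherwise, with $u=(1-\delta)t$, its mean is at most

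$$E\big(\xi_i^2\mathbb I_{\{|\xi_i|>u\}}\big)\le(2u^2+4w^2)e^{-u^2/(2w^2)}.$$

The conditional mean of $|\mathcal T_{N,t}z-\mu|^2$ is thus at most

$$\left(1+\frac{2w}{\delta t}\right)^2\sum_i\min(\mu_i^2,t^2)+6Nt^2e^{-u^2/(2w^2)}.$$

Now use $\min(|\mu_i|,t)\le\min(|\beta_i|,t)+|d_i|$, (2.3) and the Minkowski inequality. $\square$

We follow the three steps of the construction. Put $v=\sigma^2/c_g$, and recall that $2s\ge\theta$.

*The pilot.* Since $n_0/N_0\asymp\ell\ln n$ and $c_0\to0$, the second bound on $\kappa$ is smaller than any power of $n$. So $E|d|^2\le C\ell^3\varrho_n$. With $w^2=\sigma^2/(c_0n_0)$, we have $t_0^2/(w^2\ln n)\to\infty$. Apply Proposition 5.3 with $\delta=1/2$, and bound the coordinates beyond $N_0$ by (2.2). With $\beta=(\beta_i)_{i\le N_1}$ from now on, we obtain

$$E|\hat b-\beta|^2\le C\ell^3\varrho_n.$$

Fix $\delta\in(0,1)$ and choose $c\in\mathcal G$ with $c\sim(1-\delta)c_g$. Apply Proposition 5.2 conditionally on $\mathcal S_2$, using the first bound on $\kappa$. For both $Z(\mathcal S_1,N_1,\hat b,c)$ and $Z(\mathcal S_3,N_1,\hat b,c_0)$,

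$$E|d|^2\le C\left(\frac{\ell^5}{\ln n}+\frac{1+\ln\ell}{\ell^\theta}\right)\varrho_n=o(\varrho_n). \tag{5.9}$$

*A good candidate.* Choose $N\in\mathcal N$ and $t\in\mathcal G$ with

$$N\asymp n^{\theta/(2s)},\qquad t^2\sim\frac{2\gamma v\ln n}{(1-\delta)^4n}.$$

Apply Proposition 5.3 to the first $\min(N,N_1)$ coordinates of $Z(\mathcal S_1,N_1,\hat b,c)$, with $w^2=\sigma^2/(cn_1)$. We have $w/t\to0$ and

$$Nt^2e^{-(1-\delta)^2t^2/(2w^2)}=n^{\gamma-\theta-\gamma/(1-\delta)+o(1)}=o(\varrho_n).$$

The coordinates beyond $N$ contribute $O(n^{-\theta})$. In view of (5.9),

$$E\operatorname{dist}(\beta,V)^2\le(1+o(1))(1-\delta)^{-4\theta}\rho_n(v).$$

*Aggregation.* Condition on $\mathcal S_1$, $\mathcal S_2$ and the design of $\mathcal S_3$. With $d$ the bias vector of $Z(\mathcal S_3,N_1,\hat b,c_0)$, the Pythagorean identity gives

$$E\|\hat f-f\|^2\le E\operatorname{dist}(\beta,V)^2+E|d|^2+\frac{C(\ln n)^6}{c_0n_0}+R^2N_1^{-2s}.$$

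The last three terms are $o(\varrho_n)$. Letting $\delta\to0$ proves the upper bound.

*Lower bound.* If $c_g=1$, take $g=1$ and $D=S$. In the Haar case, take $g=c_g$ on a cell $D$ and $g$ constant elsewhere, with $D$ small enough for (4.1) to hold. Use the prior of Step 2 in the proof of Theorem 3.2, with $f^0=0$ and $v=\sigma^2/c_g$. Here $I$ is the set of $i\in(2^k,2^{k+1}]$ such that $\psi_i$ is supported in $D$. Under $P_\omega$,

$$\ln\Lambda_i=\sum_{j=1}^n\left(\frac{\omega_i\psi_i(X_j)\epsilon_j}{\sigma}+\frac{\omega_i^2\psi_i^2(X_j)}{2\sigma^2}\right).$$

Its mean is $n\omega_i^2/(2v)$. By (2.1), its variance is at most $Cnt^2(1+t^22^k)$, which is $O(\ln n)$ since $2^k\le n^{1-\delta}$. Thus (5.4) holds, and Step 5 applies with $\mathcal F$ in place of $\mathcal D(C_f)$ and $v$ fixed. The proof of Theorem 4.1 is complete. $\square$

## APPENDIX

We collect the known inequalities used above.

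**Lemma A.1** ([21], [18]). *Let $W_1,\dots,W_n$ be i.i.d. and centered.*

**(a)** *For $1\le q\le2$, $E|\sum_jW_j|^q\le2nE|W_1|^q$.*

**(b)** *For $q\ge2$, $E|\sum_jW_j|^q\le C_q\big(nE|W_1|^q+(nEW_1^2)^{q/2}\big)$.*

**Lemma A.2.** *For all real $z$, $\varphi(z)\ge z-z^2/6$ and $|\varphi(z)|\le2|z|$.*

The first inequality is due to Delyon [8]. It holds because $\varphi(z)-z+z^2/6$ vanishes at $0$ and has derivative $z^3/(9+9z+3z^2)$. For the second, put $y=z+3/2$; then $|\varphi'(z)|=2|y|/(y^2+3/4)\le2/\sqrt3$.

**Lemma A.3** ([20]). *Let $A$ be a finite sum of independent positive semidefinite $N\times N$ random matrices, each of norm at most $B$, and let $\mu=\lambda_{\min}(EA)$. For $\eta\in(0,1)$,*

$$P\big(\lambda_{\min}(A)\le(1-\eta)\mu\big)\le Ne^{-\eta^2\mu/(2B)}.$$
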